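\documentclass[11pt]{article}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\cl}{\underline{c}}
\newcommand{\ch}{\overline{c}}
\newcommand{\J}{\mathcal{J}}

\title{Optimal Delay Compensation in an Observable M/M/1 Make-To-Order System with Privately Informed CARA Customers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the most profitable way to compensate customers for delay in an observable first-come-first-served M/M/1 system, when customers have CARA utility and private information. The provider may offer any state-dependent menu of binding contracts, including contracts that randomize acceptance and payments or postpone delivery.

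We first allow finitely many classes that differ privately in service value, waiting cost and positive risk aversion. The contract of a class must be protected only against classes that are no more impatient and no more risk-averse. The supremum of the profit is given by a convex program and a scalar recursion, and near-optimal tariffs converge to a limit that refunds at least the full waiting cost from the first instant. We characterize when this supremum equals the optimal social benefit. Equality holds, however small the risk aversion, if the value-to-cost ratio is a nondecreasing function of the waiting cost.

When only the waiting cost is private, with a positive continuous density and a log-concave distribution function, we give an optimal menu explicitly. It pays full compensation plus a bonus that is logarithmic in the delay. In this case the profit increases strictly with risk aversion and tends to the optimal social benefit. The best lead-time quotations that compensate at most the waiting cost earn exactly the risk-neutral profit, and the optimum exceeds this by a factor whose supremum over all instances is $e$.
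\end{abstract}

\section{Introduction}
A Make-To-Order firm cannot tell a customer exactly when her order will be ready. If she is risk-averse, this uncertainty lowers what she is willing to pay, and the firm has a reason to insure her. The usual instrument is a lead-time quotation. The customer pays an entrance fee $p$ and receives $l$ for each unit of delay beyond a quoted time $d$.

\citet{BBI21} optimize such quotations in an observable queue. Their customers are identical, with service value $R$, waiting cost $c$ and Constant Absolute Risk Aversion (CARA). They find that risk aversion reduces profit and that compensation recovers much of the loss. They exclude fees above $R$ and compensation rates above $c$, under which a customer would gain from a long delay, and they propose customer heterogeneity as the first extension of their work.

This extension changes the nature of the problem. A provider who knows each customer's preferences can charge her full value and refund her full waiting cost, and nothing does better \citep{ABK13}. If preferences are private, a patient customer can claim to be impatient and collect refunds for costs that she does not bear. Compensation must then screen customers as well as insure them. Three questions follow. What is the best form of compensation? How much is lost by using lead-time quotations? Is risk aversion still harmful to the provider?

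We answer these questions for an observable M/M/1 queue under the First-Come-First-Served (FCFS) discipline. The provider knows the distribution of customer types and offers a menu of contracts in each state. Contracts are binding. They may accept the order at random, postpone the delivery of a finished order, and make the payment any random function of the outcome.

Our first result covers any finite number of classes with private service value, waiting cost and positive risk aversion, with no assumption on how the three are related (Theorem \ref{thm:classes}). A more impatient or more risk-averse class can be kept away from a contract at arbitrarily small cost, by rare long postponements or rare large charges. Only the remaining incentive constraints affect the supremum of the profit, and they all push the tariff in the same direction. In the limiting optimal tariff, the customer's net benefit is a \emph{nondecreasing} concave function of her delay. Thus the tariff has no uncompensated lead-time and no partial compensation. We also give a necessary and sufficient condition for the profit to approach the entire social benefit (Theorem \ref{thm:social}).

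Our second result is an explicit optimal menu for a continuum of waiting costs with a log-concave distribution function, when the service value and the risk aversion are common (Theorem \ref{thm:cont}). It uses no postponement, and every accepted customer is strictly overcompensated. In this setting the profit increases with risk aversion, and none of the gain is available to quotations with $l\le c$. Such quotations are guaranteed a fraction $1/e$ of the optimal profit, and this fraction cannot be improved (Theorem \ref{thm:risk}).

Section \ref{sec:lit} reviews the literature and Section \ref{sec:model} describes the model. Section \ref{sec:profit} solves the provider's problem, and Section \ref{sec:social} compares it with the social optimum. Section \ref{sec:risk} studies the effects of risk aversion, Section \ref{sec:ex} gives two examples, and Section \ref{sec:concl} concludes. Proofs are in the appendices.

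\section{Literature Review}\label{sec:lit}
The study of observable queues with strategic customers begins with \citet{Naor69}; see \citet{Hassin16} for a survey. \citet{CF01} introduce state-dependent prices. \citet{BE26} bound the loss from a static price when customers respond to the price alone.

Delay compensation for identical risk-averse customers is analyzed by \citet{BBI19} in the unobservable case and by \citet{BBI21} in the observable case. \citet{FZ17} derive dynamic prices and quotes for several customer types that the provider can distinguish. The closest work to ours is \citet{ABK13}, who allow general delay-dependent tariffs in an unobservable queue. They prove that full insurance is optimal for distinguishable types. For indistinguishable types they show that these linear tariffs can be incentive compatible and can earn more than is possible with risk-neutral customers. The observation that risk aversion may help the provider is therefore theirs. To our knowledge, the optimum over all tariffs has not been determined when the incentive constraints bind.

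Private waiting costs have mostly been studied under risk neutrality, following \citet{MW90}. \citet{Afeche13} shows that a profit maximizer may postpone finished orders in order to deter impatient customers from a cheap option. \citet{KS05} and \citet{AP16} study pooling and optimal menus when values and waiting costs are related, including the case of increasing value-to-cost ratios. In these models postponement has a real cost. We show that with CARA customers the same deterrence is available at vanishing cost.

Several of our tools come from mechanism design. \citet{Matthews83} and \citet{MR84} study sales to risk-averse buyers with private values. In particular, Matthews solves the CARA case, where random allocation and nonrefundable fees let the seller benefit from risk aversion. Section \ref{sec:cont} follows this line and the virtual surplus method of \citet{Myerson81}. The difference is that our private parameter is the exposure to a random delay on which payments can depend. Rare large penalties go back to \citet{Mirrlees99}, and \citet{LM94} obtain nearly full surplus extraction from insurance buyers who differ in risk aversion. The use of lotteries to convexify incentive problems is due to \citet{PT84}. For a screening model in which deductibles, the analogue of lead-time quotes, can be optimal, see \citet{GMSZ23}. There the private information concerns the distribution of losses and preferences have the dual utility form.

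Finally, the minimization of relative entropy under a mean constraint, which underlies Section \ref{sec:cont}, appears in the bandit bounds of \citet{BK96}. Its logarithmic dual is due to \citet{HT10}. The factor $e$ between welfare and revenue under a monotone hazard rate is known for static sales \citep{DRY15}, and we carry it over to the queue.

\section{Model Description}\label{sec:model}
Customers arrive in a Poisson stream of rate $\lambda$ at a single FCFS server with exponential service times of rate $\mu$. Everyone observes the number $n$ of unfinished orders. An order accepted in state $n$ is finished after a time $X_n\sim Gamma(n+1,\mu)$, with mean $w_n=(n+1)/\mu$.

Each customer privately knows her type $(R,c,r)$, which consists of her service value, her waiting cost per unit time and her risk aversion. Types are i.i.d.\ and independent of the arrival and service times, with $0<R\le\overline R$, $c\ge\cl>0$ and $r>0$. The utility of a net benefit $v$ is $u_r(v)=(1-e^{-rv})/r$. The provider is risk-neutral.

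A \emph{contract} in state $n$ specifies, jointly with $X_n$, the distribution of:
\begin{itemize}
\item an acceptance indicator $A\in\{0,1\}$, independent of $X_n$;
\item an integrable delivery time $W\ge X_n$;
\item an integrable payment $T$ to the provider, net of all compensation.
\end{itemize}
A customer who signs it receives the net benefit
\[
Y=A(R-cW)-T.
\]
A finished order waits for delivery outside the queue. Balking is the contract with $A=T=0$. The \emph{quotation} $(p,l,d)$ is the contract with $A=1$, $W=X_n$ and $T=p-l(X_n-d)^+$.

A \emph{menu} assigns a contract to each type, measurably. It is \emph{feasible} if each type weakly prefers her contract to balking and to every other contract in the menu. As usual, an indifferent customer takes the contract intended for her. Let $g$ and $\alpha$ be the averages of $E(T)$ and $E(A)$ over the types.

A \emph{policy} chooses a feasible menu in each state, such that the queue started empty has a stationary distribution $(q_n)$. Its profit is $\lambda\sum_n q_ng_n$, and $P^*$ is the supremum over all policies. The optimal social benefit $S^*$ is defined in the same way, with $A(R-cW)$ in place of $T$ and without the feasibility requirement. Thus we measure social benefit in money, whereas \citet{BBI21} add utility to profit. Since $E\,u_r(Y)\ge0$ implies $E(Y)\ge0$, we have $P^*\le S^*$.

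We solve the provider's problem in two stages. Given a cost $\Delta$ for each accepted order, let
\begin{equation}\label{eq:Phi}
\Phi_n(\Delta)=\sup\,(g-\alpha\Delta),
\end{equation}
where the supremum is over the feasible menus in state $n$. The social counterpart is $\Phi^S_n(\Delta)=E(R-cw_n-\Delta)^+$, with the expectation taken over the type. Let $N=\min\{n\ge0:\cl\, w_n\ge\overline R\}$. The costs are determined by
\begin{equation}\label{eq:opt}
\gamma=\lambda\Phi_n(\Delta_n)+\mu\Delta_{n-1}\quad(n\ge0),\qquad
\Delta_{-1}=0,\qquad \Delta_n=\gamma/\mu\quad(n\ge N-1).
\end{equation}
The next lemma is a standard average reward argument. It also applies to the social problem, and to a provider restricted to any family of feasible menus that includes the menu in which everyone balks.

\begin{lemma}\label{lem:dp}
\begin{itemize}
\item[(i.)] System \eqref{eq:opt} has exactly one solution with $\gamma\ge0$, and $\gamma$ is the optimal value. Menus that come within $\epsilon\ge0$ of $\Phi_n(\Delta_n)$ for $n<N$, with balking for $n\ge N$, earn at least $\gamma-\lambda\epsilon$.
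\item[(ii.)] If a bounded sequence with $\Delta'_{-1}=0$ satisfies $\gamma'\ge\lambda\Phi_n(\Delta'_n)+\mu\Delta'_{n-1}$ for all $n\ge0$, then $\gamma\le\gamma'$.
\item[(iii.)] If $\Phi_n$ is nonincreasing in $n$, then $0\le\Delta_0\le\Delta_1\le\dots\le\gamma/\mu$. This is the case for the social problem and for the unrestricted provider.
\end{itemize}
\end{lemma}

For a trial value of $\gamma$, the costs follow from \eqref{eq:opt} by backward recursion, and the correct $\gamma$ is found by bisection. The difficulty lies in problem \eqref{eq:Phi}.

\section{Profit Maximization--Optimal Compensation Policy}\label{sec:profit}
In both subsections we first solve \eqref{eq:Phi} for fixed $n$ and $\Delta$, and then return to the queue.

\subsection{Several customer classes}\label{sec:classes}
Let there be $J$ distinct types $(R_i,c_i,r_i)$, with probabilities $f_i>0$, and write $u_i=u_{r_i}$. Let $(A_i,W_i,T_i)$ be the contract of class $i$ and $Y_i$ its net benefit. If class $j$ signs this contract, its expected utility is
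\[
B_{ji}=E\,u_j\big(Y_i+A_i\delta_{ji}(W_i)\big),\qquad \delta_{ji}(x)=R_j-R_i+(c_i-c_j)x .
\]
The menu is feasible if $B_{ii}\ge0$ and $B_{jj}\ge B_{ji}$ for all $i,j$. Define the set of \emph{rivals} of class $i$ as
\[
\J_i=\{j\ne i:\ c_j\le c_i\text{ and }r_j\le r_i\}.
\]

\begin{proposition}\label{prop:relax}
The value $\Phi_n(\Delta)$ does not change if the constraint $B_{jj}\ge B_{ji}$ is imposed only for $j\in\J_i$.
\end{proposition}

To see why, suppose that the order of class $i$ is postponed by $\pi^{-1/2}$ with a small probability $\pi$, and that this class is fully compensated. The expected cost is $c_i\pi^{1/2}$. A more impatient customer is only partly compensated, and her expected utility tends to $-\infty$ as $\pi\to0$. The sensitivity of CARA utility to the tail of the delay, which forces a minimum capacity in \citet{BBI21}, here becomes a screening device. A rare large charge does the same for more risk-averse customers.

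Attach multipliers $y_i\ge0$ to the constraints $B_{ii}\ge0$, and $y_{ji}\ge0$ to the constraints $B_{jj}\ge B_{ji}$ with $j\in\J_i$. Let $b_i=y_i+\sum_{k:\,i\in\J_k}y_{ik}$ and
\[
L_i(v,x)=-f_iv+b_iu_i(v)-\sum_{j\in\J_i}y_{ji}\,u_j\big(v+\delta_{ji}(x)\big),\qquad
\psi_i(x)=\sup_{v\in\mathbb R}L_i(v,x).
\]
Define $L_i^0(v)$ and $\psi^0_i$ in the same way, with every $\delta_{ji}$ replaced by zero. The suprema may be infinite.

\begin{proposition}\label{prop:dual}
The value of \eqref{eq:Phi} is given by a convex program in at most $J^2$ variables:
\begin{equation}\label{eq:dual}
\Phi_n(\Delta)=\min_{y\ge0}\ \sum_{i=1}^J\max\Big\{\psi_i^0,\ f_i(R_i-c_iw_n-\Delta)+E\,\psi_i(X_n)\Big\}.
\end{equation}
\end{proposition}

The two terms in the maximum correspond to rejecting and accepting class $i$. The optimal multipliers also determine the tariff.

\begin{proposition}\label{prop:shape}
Let $y$ attain the minimum in \eqref{eq:dual}.
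\begin{itemize}
\item[(i.)] For each class $i$ and each $x>0$, the equation
\begin{equation}\label{eq:v}
f_ie^{r_iv}+\sum_{j\in\J_i}y_{ji}\,e^{(r_i-r_j)v-r_j\delta_{ji}(x)}=b_i
\end{equation}
has a unique solution $v=v_i(x)$. The function $v_i$ is concave and bounded above. It is strictly increasing if $y_{ji}>0$ for some rival with $c_j<c_i$, and constant otherwise.
\item[(ii.)] Along any sequence of feasible menus with $g-\alpha\Delta\to\Phi_n(\Delta)$, for every $i$ and every $\epsilon>0$,
\begin{equation}\label{eq:conv}
E\big[A_i(W_i-X_n)\big]\to0,\qquad
\Pr\big(A_i=1,\ |Y_i-v_i(W_i)|>\epsilon\big)\to0 .
\end{equation}
\end{itemize}
\end{proposition}

Combining these results with Lemma \ref{lem:dp} gives the solution of the provider's problem.

\begin{theorem}\label{thm:classes}
For any finite set of classes, $P^*$ is the value $\gamma$ in \eqref{eq:opt}, with $\Phi_n$ given by \eqref{eq:dual}. Consider any sequence of policies whose profits tend to $P^*$, and any state $n$ whose stationary probability stays bounded away from zero. Then \eqref{eq:conv} holds in that state, with $\Delta=\Delta_n$. In this sense the payment of an accepted class $i$ customer with delay $x$ converges to
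\[
R_i-c_ix-v_i(x),
\]
where $v_i$ is nondecreasing and concave.
\end{theorem}

The limiting compensation rate is $c_i+v_i'(x)$. It is at least $c_i$ at every delay, and it is highest at the start. A quotation with $d>0$ or $l<c_i$ never has this form. The reason is that a rival with a lower waiting cost does worst in the contract of class $i$ when the delay is short. Since she is risk-averse, a charge on short delays is the cheapest way to discourage her.

\subsection{A continuum of waiting costs}\label{sec:cont}
Now let $R$ and $r$ be common to all customers. The waiting cost takes values in $(\cl,\ch]$, where $0<\cl<\mu R$ and $\ch<\infty$. Its distribution function $F$ has a density $f$ that is continuous and positive on $[\cl,\ch]$. We assume that $F$ is log-concave, so that $h=F/f$ is nondecreasing. We refer to this setting as the \emph{continuum model}.

For the contract of type $c$, let
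\[
U(c)=-\frac1r\ln E\big(e^{-rY}\big),\qquad Z=e^{-r(Y-U(c))},\qquad m(c)=E(ZAW).
\]
Here $U$ is the certainty equivalent, $Z$ is the marginal utility normalized to have mean one, and $m$ is the expected delay weighted by marginal utility.

\begin{lemma}\label{lem:virtual}
\begin{itemize}
\item[(i.)] Every feasible menu satisfies
\begin{equation}\label{eq:virtual}
g-\alpha\Delta\le\int\Big\{E\big[A(R-\Delta-cW)\big]+\frac1rE(\ln Z)-h(c)m(c)\Big\}\,dF(c).
\end{equation}
\item[(ii.)] Conversely, choose for each type, measurably, the variables $A$, $W$ and $Z>0$, with $E(Z)=1$ and $\ln Z$ integrable. Suppose that $m(c)=E(ZAW)$ is bounded and nonincreasing. Then the payments that give $Y=\int_c^{\ch}m(s)\,ds-\frac1r\ln Z$ form a feasible menu, and \eqref{eq:virtual} holds with equality.
\end{itemize}
\end{lemma}

The provider thus pays a risk premium $-\frac1rE(\ln Z)$ and an information rent $hm$. Full insurance, $Z=1$, eliminates the premium. Moving weight toward short delays lowers the rent at first order, while the premium rises only at second order.

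To describe the optimum, put $k=rh(c)$ and $\sigma=r(R-\Delta-cw_n)$. For $0\le m<1/k$ let
\[
\varphi(k,m)=E\left[\frac{X_n-m}{1+k(X_n-m)}\right],\qquad
\chi(k,m)=E\ln\left(1+\frac{kX_n}{1-km}\right).
\]
With the convention $\sup\varnothing=0$, define
\begin{equation}\label{eq:m}
m(c)=\sup\{m\in[0,1/k):\ \varphi(k,m)>0\text{ and }\chi(k,m)<\sigma\}.
\end{equation}
Both conditions are monotone in $m$, so $m(c)$ can be found by bisection. Writing $m=m(c)$, set
\begin{equation}\label{eq:at}
a(c)=\frac{m}{m+(1-km)\varphi(k,m)},\qquad
t(c)=-\frac1r\ln(1-km)-\int_c^{\ch}m(s)\,ds .
\end{equation}

\begin{proposition}\label{prop:cont}
The following menu attains $\Phi_n(\Delta)$. Type $c$ pays $t(c)$ on signing and is accepted with probability $a(c)$. If accepted, she pays $R$, gets her order as soon as it is finished, and receives for a delay $x$ the compensation
\begin{equation}\label{eq:log}
cx+\frac1r\ln\left(1+\frac{kx}{1-km}\right).
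\end{equation}
Types with $m(c)=0$ balk. Moreover,
\begin{equation}\label{eq:value}
\Phi_n(\Delta)=\frac1r\int\Big\{\big(\sigma-\chi(k,m)\big)^+-km-\ln(1-km)\Big\}\,dF(c).
\end{equation}
\end{proposition}

The amount $t(c)$ may be negative. Proposition \ref{prop:cont} and Lemma \ref{lem:dp}(i.) immediately give the next theorem.

\begin{theorem}\label{thm:cont}
In the continuum model an optimal policy exists. Its profit is the value $\gamma$ in \eqref{eq:opt}, with $\Phi_n$ given by \eqref{eq:value}, and in state $n$ it offers the menu \eqref{eq:m}--\eqref{eq:log} with $\Delta=\Delta_n$. It never postpones delivery, and it compensates every accepted customer at the rate
\[
c+\frac{h(c)}{1+rh(c)\,(x-m(c))}>c
\]
at every delay $x$.
\end{theorem}

The rate starts above the virtual waiting cost $c+h(c)$, equals it at $x=m(c)$, and falls toward $c$ for long delays.

\section{Social Benefit--Full Extraction}\label{sec:social}
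We return to finitely many classes and ask when private information costs the provider nothing. Let $(S^*,\Delta^S)$ solve \eqref{eq:opt} for the social problem. Call class $i$ \emph{active} in state $n$ if $R_i-c_iw_n>\Delta^S_n$, that is, if the social optimizer strictly prefers to accept it.

\begin{theorem}\label{thm:social}
With finitely many classes, $P^*=S^*$ if and only if
\begin{equation}\label{eq:iff}
R_i-R_j\ \ge\ \frac{n+1}{r_j}\ln\left(1+\frac{r_j(c_i-c_j)}{\mu}\right)
\end{equation}
for every state $n$, every class $i$ active in that state, and every $j\in\J_i$. In particular, $P^*=S^*$ for all positive $r_1,\dots,r_J$ if
\begin{equation}\label{eq:ratio}
c_j\le c_i\quad\text{implies}\quad R_j/c_j\le R_i/c_i .
\end{equation}
\end{theorem}

With risk-neutral customers, a provider may have to give up part of the social benefit under \eqref{eq:ratio}. The optimal profit can therefore jump at zero risk aversion, as it does in Section \ref{sec:ex}.

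The sufficiency of \eqref{eq:ratio} does not depend on FCFS or on observability, and it does not require large charges.

\begin{proposition}\label{prop:any}
Assume \eqref{eq:ratio}, and fix any admission and scheduling rule based on reported classes. Condition on what an arriving customer observes and on truthful reports by the others. Suppose that every report $i$ that may be accepted leads, on acceptance, to a nonconstant completion time with mean at most $R_i/c_i$. Then for every $\epsilon>0$ there are random postponements under which the payments $A(R_i-c_iW)$ make truthful reporting an equilibrium. Each customer's expected payment is within $\epsilon$ of her expected value net of waiting cost under the original rule.
\end{proposition}

This covers priority rules, provided they accept only customers whose expected net value is nonnegative. A truthful customer has net benefit zero in every realization.

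\section{Effects of Risk Aversion}\label{sec:risk}
We now compare the optimal profit $P^*(r)$ of the continuum model with three benchmarks:
\begin{itemize}
\item $P_0$ is the optimal profit when customers are risk-neutral.
\item $P_Q$ is the optimal profit when each type either balks or takes a quotation $(p,l,d)$ with $l$ at most her waiting cost. All three parameters may depend on the type and the state.
\item $P_L(r)$ is defined like $P_Q$, without the upper bound on $l$.
\end{itemize}
Let $n_P$ and $n_S$ be the first states in which the acceptance probability is zero, under the policy of Theorem \ref{thm:cont} and under the social optimum respectively.

\begin{theorem}\label{thm:risk}
In the continuum model the following hold.
\begin{itemize}
\item[(i.)] For every $r>0$,
\[
P_0=P_Q<P_L(r)\le P^*(r)<S^*\le e\,P_Q .
\]
\item[(ii.)] $P^*(r)$ is strictly increasing in $r$. With $\overline h=h(\ch)$,
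\[
S^*-P^*(r)\le\frac{\lambda}{r}\left(1+\ln\Big(1+\frac{r\overline hR}{\cl}\Big)\right),\qquad
S^*-P_L(r)\le\frac{2\lambda R}{\cl}\sqrt{\frac{\mu\overline h}{r}} .
\]
\item[(iii.)] The suprema of $P^*(r)/P_Q$ and of $P_L(r)/P_Q$ over all instances both equal $e$.
\item[(iv.)] $n_P=\lceil(\mu R-P^*(r))/\cl\rceil-1$ and $n_S=\lceil(\mu R-S^*)/\cl\rceil-1$. Hence $n_P\ge n_S$, and $n_P$ is nonincreasing in $r$.
\end{itemize}
\end{theorem}

With the restriction $l\le c$, the provider can cancel the effect of risk aversion but cannot gain from it. Without the restriction, ordinary quotations approach the entire social benefit as $r$ grows, with no lotteries or postponements. Part (iv.) is a counterpart, for private waiting costs, of two numerical observations of \citet{BBI21}. They found that the provider may allow longer queues than the social optimizer, contrary to the fixed-toll ordering of \citet{Naor69}, and that the provider's threshold falls with risk aversion.

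\section{Numerical Examples}\label{sec:ex}
Both examples have $\lambda=\mu=1$ and two equally likely classes. Only state $0$ is profitable, so \eqref{eq:opt} reduces to $\gamma=\Phi_0(\gamma)$.

In the first example $R_1=R_2=8$, $c_1=4$, $c_2=5$ and $r_1=r_2=1$, so $S^*=1.75$. Let $\beta\approx1.594$ be the positive root of $e^{-\beta}=1-\beta/2$. The multipliers $y_1=0$, $y_2=1$, $y_{12}=\beta/2$ in \eqref{eq:v} give
\[
v_1(x)=\ln\beta,\qquad v_2(x)=\ln(2-\beta e^{-x}).
\]
Accept both classes with these net benefits. Since $e^{-X_0}$ is uniform on $(0,1)$, direct integration gives $B_{22}=0$, $B_{11}=B_{12}>0$, $B_{21}=-\infty$ and $E\,v_2(X_0)=1+\ln2-\beta$. The menu is therefore feasible, and its value is
\[
3.5-\Delta-\kappa/2,\qquad \kappa=\ln\beta+1+\ln2-\beta\approx0.566 .
\]
For $\Delta\le2$ the sum in \eqref{eq:dual} takes the same value at these multipliers, so the menu is optimal. Hence $P^*=1.75-\kappa/4\approx1.609$. Class $2$ pays an entrance fee of about $8.90$ for a service worth $8$. Its compensation rate starts at about $8.92$, against a waiting cost of $5$.

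In the second example $(R_1,c_1)=(3,2)$ and $(R_2,c_2)=(6,4)$. Condition \eqref{eq:ratio} holds, so $P^*=S^*=3/4$ for all $r_1,r_2>0$. Suppose instead that customers are risk-neutral. Before payments, class $2$ values every contract at twice its value to class $1$, so it can secure at least $E(T_1)$ by imitation. Thus $E(T_1)+E(T_2)\le E[A_2(6-4W_2)]$, and $\Phi_0(\Delta)\le(2-\Delta)^+/2$ for $\Delta\ge0$. A flat fee of $2$ attains this bound when $\Delta\le 2$, and the optimal profit is $2/3$. Any positive risk aversion therefore raises the supremum of the profit by one eighth.

\section{Conclusions}\label{sec:concl}
We have solved the delay compensation problem in an observable FCFS M/M/1 queue with privately informed CARA customers, for arbitrary finite sets of types and for a log-concave continuum of waiting costs. In both cases the optimal tariff, or its limit, compensates at least the full waiting cost from the first instant. In the continuum model it compensates strictly more, and the profit grows with risk aversion.

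The results rely on binding contracts and on a known distribution of types. With finitely many classes the supremum need not be attained, and our approximating contracts use rare extreme events. It would be useful to solve the problem with bounded postponements and charges. A second open question is the joint choice of compensation and service order outside condition \eqref{eq:ratio}. The function $\psi_i$ is convex, so the effective delay cost $c_ix-\psi_i(x)/f_i$ in \eqref{eq:dual} is concave. This suggests that the provider may prefer disciplines with more variable delays than FCFS, although every customer is risk-averse.

\section*{Appendix A}
This appendix contains the proofs for Sections \ref{sec:model}, \ref{sec:classes} and \ref{sec:social}.

\begin{proof}[Proof of Lemma \ref{lem:dp}]
Every available menu has $g\le\alpha(\overline R-\cl\,w_n)$. Hence $\Phi_n$ is finite, nonnegative, nonincreasing and $1$-Lipschitz, and it vanishes on $[0,\infty)$ when $n\ge N$.

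For $\gamma\ge0$ put $\Delta_n=\gamma/\mu$ for $n\ge N-1$. The equations with $n\ge N$ then hold. The others determine $\Delta_{n-1}=(\gamma-\lambda\Phi_n(\Delta_n))/\mu$ for $n=N-1,\dots,0$. By induction, each $\Delta_{n-1}$ is continuous and strictly increasing in $\gamma$, and tends to infinity with $\gamma$. At $\gamma=0$ we have $\Delta_{-1}\le0$. So exactly one $\gamma\ge0$ gives $\Delta_{-1}=0$.

Under any policy $\lambda\alpha_nq_n=\mu q_{n+1}$. Thus, for every bounded sequence with $\Delta'_{-1}=0$,
\begin{equation}\label{eq:identity}
\lambda\sum_nq_ng_n=\sum_nq_n\big[\lambda(g_n-\alpha_n\Delta'_n)+\mu\Delta'_{n-1}\big].
\end{equation}
Parts (i.) and (ii.) follow from this identity.

For (iii.), suppose that $\Delta_n<\Delta_{n-1}$ for some $n\ge0$. Equations $n$ and $n+1$ give $\Phi_{n+1}(\Delta_{n+1})>\Phi_n(\Delta_n)\ge\Phi_{n+1}(\Delta_n)$, so $\Delta_{n+1}<\Delta_n$. Repeating this step contradicts the fact that the sequence is eventually constant. Clearly $\Phi^S_n$ is nonincreasing in $n$. So is $\Phi_n$, because a postponement by an independent exponential time reproduces in state $n$ any contract of state $n+1$.
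\end{proof}

We call $B_{ii}\ge0$, together with $B_{jj}\ge B_{ji}$ for $j\in\J_i$, the \emph{relaxed constraints}. If $j\in\J_i$, then $\delta_{ji}$ is bounded below on $[0,\infty)$ and $r_j\le r_i$. So there is a constant $C$, independent of the contract, such that
\begin{equation}\label{eq:dom}
e^{-r_j(Y_i+A_i\delta_{ji}(W_i))}\le C\big(1+e^{-r_iY_i}\big).
\end{equation}
Let $\mathcal M$ be the set of menus in which every $B_{ii}$ is finite. It is convex under mixing of distributions. By \eqref{eq:dom}, the objective and all terms in the relaxed constraints are finite and affine on $\mathcal M$.

\begin{lemma}\label{lem:slater}
Some menu in $\mathcal M$ satisfies all the relaxed constraints strictly.
\end{lemma}
\begin{proof}
Let $A_i$ be a fair coin and $W_i=X_n$. Choose the payment so that $Y_i$ is the constant $G-r_i+(R_i-c_iw_n)/2$, with $G$ large enough that these constants are positive. If a rival $j$ signs contract $i$, her net benefit has mean $Y_j-(r_i-r_j)$. If $r_j<r_i$, Jensen's inequality gives $B_{ji}<B_{jj}$. If $r_j=r_i$, then $(R_j,c_j)\ne(R_i,c_i)$, so her net benefit is not constant. Strict concavity then gives the same conclusion.
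\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:relax}]
Take a menu that satisfies the relaxed constraints. By mixing it with the menu of Lemma \ref{lem:slater}, at an arbitrarily small change in the objective, we may assume that it satisfies them strictly. Fix $\eta\in(0,1)$ such that $(1-\eta)r_j>r_i$ whenever $r_j>r_i$. For small $\pi>0$, replace each contract $i$ by the following lottery.
\begin{itemize}
\item With probability $1-2\pi$, use the original contract.
\item With probability $\pi$, accept the order, deliver at $W=X_n+\pi^{-1/2}$, and charge $R_i-c_iW$.
\item With probability $\pi$, reject the order and charge $H_i=(1-\eta)\ln(1/\pi)/r_i$.
\end{itemize}
Let $\pi\to0$. Since $\pi^{1/2}$, $\pi H_i$ and $\pi e^{r_iH_i}=\pi^\eta$ tend to zero, the objective and each $B_{ii}$ converge to their original values. Since $u_j<1/r_j$, the new value of $B_{ji}$ is at most $(1-2\pi)B_{ji}+2\pi/r_j$. The relaxed constraints therefore still hold for small $\pi$.

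Now let $j\ne i$ and $j\notin\J_i$. If $c_j>c_i$, the second branch contributes to $B_{ji}$ at most
\[
\pi\,u_j\big(R_j-R_i-(c_j-c_i)\pi^{-1/2}\big)\to-\infty .
\]
If $r_j>r_i$, the third branch contributes $(\pi-\pi^{1-(1-\eta)r_j/r_i})/r_j\to-\infty$. The other contributions are bounded above. Hence the new menu is feasible for small $\pi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dual}]
We use Lagrange duality \citep[Section 8.6]{Luenberger69}. It states that a concave program on a convex set, with finite value and finitely many inequality constraints that can all be satisfied strictly, has the same value as its dual, and that the dual minimum is attained. By Proposition \ref{prop:relax} and Lemma \ref{lem:slater}, we obtain $\Phi_n(\Delta)=\min_{y\ge0}\sup_{\mathcal M}\sum_i\Lambda_i$, where
\[
\Lambda_i=E\big[f_iA_i(R_i-\Delta-c_iW_i)+A_iL_i(Y_i,W_i)+(1-A_i)L^0_i(Y_i)\big].
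\]
The supremum separates by class, and it is convex in $y$.

For each rival, $\delta_{ji}$ is affine and nondecreasing. So $\psi_i$ is convex and nonincreasing. It is bounded below, since $L_i(0,x)\ge-\sum_jy_{ji}/r_j$. Because $W_i\ge X_n$ and $A_i$ is independent of $X_n$, the quantity $\Lambda_i$ is at most the maximum in \eqref{eq:dual}.

Rejection with a constant $Y_i$ approaches the first term of that maximum. For the second term, take $A_i=1$ and $W_i=X_n$. Enumerate the rationals, starting with zero, and let $Y_i$ maximize $L_i(\cdot,X_n)$ among the first $K$ of them. By monotone convergence, $E\,L_i(Y_i,X_n)\to E\,\psi_i(X_n)$ as $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shape}]
(i.) At a minimizer, $\psi^0_i$ and $E\,\psi_i(X_n)$ are finite. Since $\psi_i$ is nonincreasing and $\Pr(X_n<x)>0$, the value $\psi_i(x)$ is finite for every $x>0$. Let $\Gamma(v,x)$ be the left side of \eqref{eq:v}. Then
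\[
\frac{\partial L_i}{\partial v}(v,x)=e^{-r_iv}\big(b_i-\Gamma(v,x)\big).
\]
Every term of $\Gamma$ is nondecreasing in $v$, and the first increases strictly from $0$ to $\infty$. Suppose that $\lim_{v\to-\infty}\Gamma(v,x)\ge b_i$. Then $\Gamma(v,x)\ge b_i+f_ie^{r_iv}$, so the derivative is at most $-f_i$ everywhere. This gives $\psi_i(x)=\infty$, a contradiction. Hence \eqref{eq:v} has a unique root $v_i(x)$. The function $L_i(\cdot,x)$ increases strictly before this root and decreases strictly after it.

As a sum of exponentials of affine functions, $\Gamma$ is jointly convex. So $\{(v,x):v\le v_i(x)\}=\{\Gamma\le b_i\}$ is convex, and $v_i$ is concave. Also $f_ie^{r_iv_i(x)}\le b_i$. Finally, $\Gamma$ is strictly decreasing in $x$ if $y_{ji}>0$ for a rival with $c_j<c_i$, and it does not depend on $x$ otherwise.

(ii.) A feasible menu has $g-\alpha\Delta\le\sum_i\Lambda_i$. Keeping two of the terms that were dropped in the upper bound on $\Lambda_i$, we get
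\[
\Phi_n(\Delta)-(g-\alpha\Delta)\ge\sum_i\Big\{f_ic_iE\big[A_i(W_i-X_n)\big]+E\big[A_i\big(\psi_i(W_i)-L_i(Y_i,W_i)\big)\big]\Big\}.
\]
All terms on the right are nonnegative, so each tends to zero. This proves the first limit in \eqref{eq:conv}.

Fix $I=[1/K,K]$ with $K>2$. On $I$, the function $L_i(v_i(x),x)-\max_\pm L_i(v_i(x)\pm\epsilon,x)$ is continuous and positive, so it has a positive minimum. Since $L_i(\cdot,x)$ is unimodal, Markov's inequality gives
\[
\Pr\big(A_i=1,\ W_i\in I,\ |Y_i-v_i(W_i)|>\epsilon\big)\to0 .
\]
By the first limit, $\limsup\Pr(A_i=1,W_i\notin I)\le\Pr(X_n\notin[1/K,K-1])$. Letting $K\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:classes}]
The value of $P^*$ follows from Lemma \ref{lem:dp} and Proposition \ref{prop:dual}. By \eqref{eq:opt} and \eqref{eq:identity}, the profit of a policy falls short of $P^*$ by
\[
\lambda\sum_nq_n\big[\Phi_n(\Delta_n)-(g_n-\alpha_n\Delta_n)\big].
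\]
Every bracket is nonnegative. If the sum tends to zero and $q_n$ stays bounded away from zero, the bracket of state $n$ tends to zero. Proposition \ref{prop:shape} then applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:social}]
We first show that $P^*=S^*$ if and only if
\begin{equation}\label{eq:statewise}
\Phi_n(\Delta^S_n)=\Phi^S_n(\Delta^S_n)\quad\text{for all }n.
\end{equation}
If \eqref{eq:statewise} holds, the social solution of \eqref{eq:opt} also solves the provider's system, so $P^*=S^*$.

Conversely, let $P^*=S^*$ and put $D_n=\Delta_n-\Delta^S_n$. Then $D_{-1}=0$, $D_n=0$ for $n\ge N-1$, and
\[
\mu D_{n-1}=\lambda\big[\Phi^S_n(\Delta^S_n)-\Phi_n(\Delta_n)\big].
\]
If $D_n\ge0$, then
\begin{equation}\label{eq:chain}
\Phi_n(\Delta_n)\le\Phi^S_n(\Delta_n)\le\Phi^S_n(\Delta^S_n).
\end{equation}
By backward induction, $D_n\ge0$ for all $n$. By Lemma \ref{lem:dp}(iii.), the states with an active class form an initial segment. In such a state, $D_{n-1}=0$ forces equality in \eqref{eq:chain}. Since $\Phi^S_n$ is strictly decreasing where it is positive, this gives $D_n=0$. Forward induction proves \eqref{eq:statewise} in these states. In the other states both sides are zero.

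Now fix $n$ and let $s_i=R_i-c_iw_n-\Delta^S_n$. By the Laplace transform of $X_n$, condition \eqref{eq:iff} is equivalent to $E\,u_j(\delta_{ji}(X_n))\le0$. Suppose that it holds. Give each active class the quotation $(R_i,c_i,0)$ and let the others balk. This menu satisfies the relaxed constraints and has value $\Phi^S_n(\Delta^S_n)$. Proposition \ref{prop:relax} gives \eqref{eq:statewise}.

Conversely, assume \eqref{eq:statewise}. The value of a feasible menu falls short of $\Phi^S_n(\Delta^S_n)$ by
\[
\sum_if_i\Big\{\big(s_i^+-s_iE(A_i)\big)+c_iE\big[A_i(W_i-X_n)\big]+E(Y_i)\Big\},
\]
where the three terms in braces are nonnegative. Along a maximizing sequence, $E(Y_i)\to0$ for every class. For each active class, also $A_i\to1$ and $W_i-X_n\to0$ in probability.

Since $0\le B_{ii}\le E(Y_i)$, we have $B_{ii}\to0$ and $E[Y_i-u_i(Y_i)]\to0$. The function $v-u_i(v)$ is convex and nonnegative, and vanishes only at zero. Hence $Y_i\to0$ in probability. The variable $z=e^{-r_iY_i}$ has $E(z)\le1$, so $E|z-1|\le2E(1-z)^+\to0$. Thus the left side of \eqref{eq:dom} is uniformly integrable along the sequence. For $i$ active and $j\in\J_i$ it follows that
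\[
E\,u_j(\delta_{ji}(X_n))=\lim B_{ji}\le\lim B_{jj}=0,
\]
which is \eqref{eq:iff}.

Finally, an active class has $R_i>c_iw_n$. Under \eqref{eq:ratio}, each of its rivals satisfies $R_i-R_j\ge(c_i-c_j)R_i/c_i\ge(c_i-c_j)w_n$. This implies \eqref{eq:iff}, because $\ln(1+x)\le x$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:any}]
Let $C_i$ be the completion time of an accepted report $i$. Independently of $C_i$, postpone delivery by $\pi^{-1/2}$ with probability $\pi$. The value of $\pi$ may depend on what the customer observes. The queue is unaffected, and the expected payment falls by at most $c_i\pi^{1/2}$.

A truthful customer has net benefit zero. A class $j$ customer who reports $i$ gets $\delta_{ji}(W)$ if accepted and zero otherwise. If $c_j=c_i$, then $\delta_{ji}=0$ by \eqref{eq:ratio}. If $c_j>c_i$, her expected utility tends to $-\infty$ as $\pi\to0$, as in the proof of Proposition \ref{prop:relax}. If $c_j<c_i$, then $E\,\delta_{ji}(C_i)\le R_j-c_jR_i/c_i\le0$. Since $C_i$ is not constant, $E\,u_j(\delta_{ji}(C_i))<0$. Her expected utility remains negative for small $\pi$, because $u_j$ is bounded above.
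\end{proof}

\section*{Appendix B}
This appendix contains the proofs for the continuum model. We write $\xi=AW$.

\subsection*{B.1. The optimal menu}

\begin{proof}[Proof of Lemma \ref{lem:virtual}]
If type $c'$ signs the contract of type $c$, her net benefit is $Y+(c-c')\xi$. Her certainty equivalent is
\begin{equation}\label{eq:CE}
U(c)-\frac1r\ln E\big[Ze^{-r(c-c')\xi}\big].
\end{equation}
The expected payment of type $c$ is
\begin{equation}\label{eq:ET}
E(T)=E[A(R-cW)]+\frac1rE(\ln Z)-U(c).
\end{equation}
Tonelli's theorem gives $\int\big(\int_c^{\ch}m(s)\,ds\big)dF(c)=\int hm\,dF$.

(i.) In a feasible menu $0\le U(c)\le E(Y)<\infty$. Apply \eqref{eq:CE} with $c'=c-s$, $s>0$, and use $-\ln x\ge1-x$. This gives
\[
\frac{U(c-s)-U(c)}{s}\ge E\left[Z\,\frac{1-e^{-rs\xi}}{rs}\right]\ge0 .
\]
So $U$ is nonincreasing. By monotone convergence as $s\downarrow0$, we have $-U'(c)\ge m(c)$ wherever $U$ is differentiable. A nonincreasing function satisfies $U(c)-U(\ch)\ge\int_c^{\ch}(-U')$. Hence $U(c)\ge\int_c^{\ch}m$, and integrating \eqref{eq:ET} gives \eqref{eq:virtual}.

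(ii.) Here $U(c)=\int_c^{\ch}m\ge0$. By Jensen's inequality for the probability measure with density $Z$, expression \eqref{eq:CE} is at most $U(c)+(c-c')m(c)$. Since $m$ is nonincreasing, this is at most $U(c')$ for every $c'$. The menu is therefore feasible, and \eqref{eq:ET} gives equality in \eqref{eq:virtual}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cont}]
\emph{Properties of $m$ and $a$.} The function $x/(1+kx)$ is increasing in $x$, nonincreasing in $k$, and at most $x$, as long as $1+kx>0$. So $\varphi$ is decreasing in $m$, nonincreasing in $k$, and at most $w_n-m$. The function $\chi$ is increasing in both arguments and tends to infinity as $m\uparrow1/k$. Both functions are continuous, and $\varphi(k,0)>0$.

The set in \eqref{eq:m} is therefore empty if $\chi(k,0)\ge\sigma$. Otherwise it equals $[0,m(c))$, with $0<m(c)<1/k$ and $m(c)\le w_n$. As $c$ grows, $k$ does not decrease and $\sigma$ decreases, so the set shrinks. Thus $m(c)$ is bounded and nonincreasing.

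From now on, evaluate $\varphi$ and $\chi$ at $m=m(c)$. Then $\varphi\ge0$, with strict inequality if $m=0$, so $a$ is well defined and lies in $[0,1]$. If $a>0$, then $m>0$, and hence $\chi\le\sigma$. If $a<1$, then $\varphi>0$, and hence $\chi\ge\sigma$, because $m(c)$ is not in the set. Therefore
\begin{equation}\label{eq:slack}
a(\sigma-\chi)=(\sigma-\chi)^+ .
\end{equation}

\emph{Feasibility and value.} Let $\Pr(A=1)=a$, $W=X_n$ and $Z=1/(1+k(\xi-m))$. By \eqref{eq:at},
\[
E[Z(\xi-m)]=a\varphi-(1-a)\frac{m}{1-km}=0 .
\]
Since $Z=1-kZ(\xi-m)$, we get $E(Z)=1$ and $E(Z\xi)=m$. Lemma \ref{lem:virtual}(ii.) applies, and the resulting payments are those in the proposition. Moreover, $E(\ln Z)=-\ln(1-km)-a\chi$. So $r$ times the integrand of \eqref{eq:virtual} equals $a(\sigma-\chi)-km-\ln(1-km)$. By \eqref{eq:slack}, the menu has the value in \eqref{eq:value}.

\emph{Optimality.} Take any feasible menu, and mark its quantities with a tilde. Fix a type and let $\tilde a=E(\tilde A)$ and $V=1+k(\tilde\xi-m)>0$, where $m$ is still given by \eqref{eq:m}. We may assume that $\tilde m$ is finite, since otherwise the integrand of \eqref{eq:virtual} is $-\infty$. Taking expectations in $\ln(\tilde ZV)\le\tilde ZV-1$ gives
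\[
E(\ln\tilde Z)-k\tilde m\le-km-E(\ln V).
\]
Since $\tilde W\ge X_n$ and $\tilde A$ is independent of $X_n$,
\[
E(\ln V)\ge\ln(1-km)+\tilde a\chi,\qquad rE\big[\tilde A(R-\Delta-c\tilde W)\big]\le\tilde a\sigma .
\]
Thus $r$ times the integrand of \eqref{eq:virtual} is at most $\tilde a(\sigma-\chi)-km-\ln(1-km)$. This does not exceed the integrand of \eqref{eq:value}, and Lemma \ref{lem:virtual}(i.) completes the proof.
\end{proof}

\subsection*{B.2. Comparison with lead-time quotations}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
\emph{Step 1: $P_0=P_Q>0$.} Under a quotation with $l\le c$, the net benefit is nonincreasing in $X_n$. So $Z$ is nondecreasing in $X_n$, and $m=E(ZX_n)\ge w_n$. Also $E(\ln Z)\le0$. By Lemma \ref{lem:virtual}(i.), the restricted value of \eqref{eq:Phi} is at most
\[
\Phi^Q_n(\Delta)=\int\big(R-\Delta-(c+h(c))w_n\big)^+dF(c).
\]
To attain it, accept the types with a positive integrand and take $Z=1$ in Lemma \ref{lem:virtual}(ii.). These types form a lower interval, so $m$ is nonincreasing. They receive the quotations $(R-U(c),c,0)$, and the others balk.

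For risk-neutral customers put $U(c)=E(Y)$. Type $c'$ obtains $U(c)+(c-c')E(\xi)$ from the contract of type $c$. The argument of Lemma \ref{lem:virtual} then applies with $Z=1$ and $m=E(\xi)\ge E(A)w_n$. It gives the same bound, attained by the same menu. Hence $P_0=P_Q$. This value is positive, because $\cl<\mu R$ gives $\Phi^Q_0(0)>0$.

\emph{Step 2: quotations with $l>c$.} Consider any rule that accepts a lower interval of types in each state $n<N$ and nobody in the other states. Fix $\tau\ge0$. In Lemma \ref{lem:virtual}(ii.) take $W=X_n$, with $Z=(1+\tau)^{n+1}e^{-\mu\tau X_n}$ for accepted types and $Z=1$ for the others. Accepted types have $E(Z)=1$ and $m=w_n/(1+\tau)$, and they receive quotations with $d=0$ and $l=c+\mu\tau/r$. The others balk. The premium and the rent in \eqref{eq:virtual} add up to
\begin{equation}\label{eq:linear}
w_n\left[\frac\mu r\big(\tau-\ln(1+\tau)\big)+\frac{h(c)}{1+\tau}\right]
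\end{equation}
for each accepted customer.

Under the acceptance rule that is optimal for $P_Q$, the choice $\tau=0$ earns $P_Q$. The stationary average of \eqref{eq:linear} has a negative derivative at $\tau=0$, so $P_L(r)>P_Q$. Under the socially optimal acceptance rule, take $\tau=\sqrt{r\overline h/\mu}$. Since $w_n<R/\cl$ for $n<N$, expression \eqref{eq:linear} is at most $2(R/\cl)\sqrt{\mu\overline h/r}$. This proves the second bound in (ii.). Clearly $P_L(r)\le P^*(r)$.

\emph{Step 3: the optimal profit.} Since $P^*(r)>0$, the policy of Theorem \ref{thm:cont} accepts a positive mass of types in state $0$. For these types $Z$ is not constant, so $E(\ln Z)<0$. By \eqref{eq:ET}, the profit is strictly less than the social benefit of the same policy, and $P^*(r)<S^*$.

Now keep $A$, $W$ and $Z$ fixed and replace $r$ by $r'>r$. Lemma \ref{lem:virtual}(ii.) gives feasible menus with the same stationary distribution and a strictly smaller risk premium. Hence $P^*(r')>P^*(r)$.

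The integrand of \eqref{eq:value} is nonnegative. It is also at least
\[
\sigma-E\ln\big(1+k(X_n-m)\big)-km\ \ge\ \sigma-\ln(1+kw_n)-1 .
\]
Let $\epsilon=(1+\ln(1+r\overline hR/\cl))/r$. Then $\Phi^S_n(\Delta_n)\le\Phi_n(\Delta_n)+\epsilon$ for $n<N$, and both values are zero for $n\ge N$. Lemma \ref{lem:dp}(ii.), applied to the social problem, gives $S^*\le P^*(r)+\lambda\epsilon$. This completes (ii.).

\emph{Step 4: $S^*\le eP_Q$.} Put $x=(R-\Delta)/w_n$, and extend $F$ by $1$ beyond $\ch$. Integration by parts gives
\[
\Phi^S_n(\Delta)=w_n\int_{\cl}^xF(s)\,ds,\qquad \Phi^Q_n(\Delta)=w_n\max_z\,(x-z)F(z)
\]
when $x>\cl$. Both values are zero otherwise. Let $z\in(\cl,x)$ attain the maximum. Then $1/(x-z)$ is a supergradient of the concave function $\ln F$ at $z$. So $F(s)\le F(z)e^{(s-z)/(x-z)}$, and integrating up to $x$ gives $\Phi^S_n(\Delta)\le e\,\Phi^Q_n(\Delta)$.

Let $(P_Q,\Delta^Q)$ solve \eqref{eq:opt} for $\Phi^Q$. By Lemma \ref{lem:dp}(iii.), $\Delta^Q_n\ge0$. Therefore
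\[
eP_Q=\lambda e\,\Phi^Q_n(\Delta^Q_n)+\mu e\Delta^Q_{n-1}\ \ge\ \lambda\Phi^S_n(e\Delta^Q_n)+\mu e\Delta^Q_{n-1}.
\]
Lemma \ref{lem:dp}(ii.) gives $S^*\le eP_Q$, which completes (i.).

\emph{Step 5: tightness.} Take $\mu=1$, $\cl=K$, $\ch=R=2K$ and $F(c)=(e^{c-K}-1)/(e^K-1)$. Then $h(c)=1-e^{K-c}$ is increasing and $N=1$, so \eqref{eq:opt} reads $\gamma=\lambda\Phi_0(\gamma)$. As $\lambda\to0$, the ratio $S^*/P_Q$ tends to $\Phi^S_0(0)/\Phi^Q_0(0)$. Here $\Phi^S_0(0)=1-K/(e^K-1)$. Since $F(c)\le e^{c-2K}$, we have $\Phi^Q_0(0)\le\max_s se^{-s}=1/e$. Choose $K$ large, then $\lambda$ small, and then $r$ large. By (ii.), $P_L(r)/P_Q$ comes arbitrarily close to $e$. Together with (i.), this proves (iii.).

\emph{Step 6: thresholds.} Type $c$ is accepted with positive probability if and only if $\sigma>\chi(k,0)$. As $c\downarrow\cl$, we have $\chi(k,0)\to0$. So the acceptance probability in state $n$ is positive if and only if $R-\Delta_n>\cl\,w_n$. By Lemma \ref{lem:dp}(iii.), this fails for all $n\ge n_P$. In those states $\Phi_n(\Delta_n)=0$, and \eqref{eq:opt} gives $\Delta_{n-1}=P^*(r)/\mu$. Since $n_P\ge1$,
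\[
\cl\,w_{n_P-1}<R-P^*(r)/\mu\le\cl\,w_{n_P},
\]
which is the formula for $n_P$. The same argument gives $n_S$. The rest of (iv.) follows from (i.) and (ii.).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Af\`eche(2013)]{Afeche13}
Af\`eche, P. (2013). Incentive-compatible revenue management in queueing systems: Optimal strategic delay. \emph{Manufacturing \& Service Operations Management} 15, 423--443.

\bibitem[Af\`eche et~al.(2013)]{ABK13}
Af\`eche, P., Baron, O., and Kerner, Y. (2013). Pricing time-sensitive services based on realized performance. \emph{Manufacturing \& Service Operations Management} 15, 492--506.

\bibitem[Af\`eche and Pavlin(2016)]{AP16}
Af\`eche, P., and Pavlin, J.~M. (2016). Optimal price/lead-time menus for queues with customer choice: Segmentation, pooling, and strategic delay. \emph{Management Science} 62, 2412--2436.

\bibitem[Benioudakis et~al.(2019)]{BBI19}
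Benioudakis, M., Burnetas, A., and Ioannou, G. (2019). Lead-time quotations in unobservable make-to-order systems with strategic customers: Risk aversion, load control and profit maximization. arXiv:1911.02341.

\bibitem[Benioudakis et~al.(2021)]{BBI21}
Benioudakis, M., Burnetas, A., and Ioannou, G. (2021). Single vs dynamic lead-time quotations in make-to-order systems with delay-averse customers. arXiv:2101.03610.

\bibitem[Bergquist and Elmachtoub(2026)]{BE26}
Bergquist, J., and Elmachtoub, A.~N. (2026). Static pricing guarantees for queueing systems. \emph{Stochastic Systems} 16, 1--21.

\bibitem[Burnetas and Katehakis(1996)]{BK96}
Burnetas, A.~N., and Katehakis, M.~N. (1996). Optimal adaptive policies for sequential allocation problems. \emph{Advances in Applied Mathematics} 17, 122--142.

\bibitem[Chen and Frank(2001)]{CF01}
Chen, H., and Frank, M.~Z. (2001). State dependent pricing with a queue. \emph{IIE Transactions} 33, 847--860.

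\bibitem[Dhangwatnotai et~al.(2015)]{DRY15}
Dhangwatnotai, P., Roughgarden, T., and Yan, Q. (2015). Revenue maximization with a single sample. \emph{Games and Economic Behavior} 91, 318--333.

\bibitem[Feng and Zhang(2017)]{FZ17}
Feng, J., and Zhang, M. (2017). Dynamic quotation of leadtime and price for a make-to-order system with multiple customer classes and perfect information on customer preferences. \emph{European Journal of Operational Research} 258, 334--342.

\bibitem[Gershkov et~al.(2023)]{GMSZ23}
Gershkov, A., Moldovanu, B., Strack, P., and Zhang, M. (2023). Optimal insurance: Dual utility, random losses, and adverse selection. \emph{American Economic Review} 113, 2581--2614.

\bibitem[Hassin(2016)]{Hassin16}
Hassin, R. (2016). \emph{Rational Queueing}. CRC Press.

\bibitem[Honda and Takemura(2010)]{HT10}
Honda, J., and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. \emph{Proceedings of COLT 2010}, 67--79.

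\bibitem[Katta and Sethuraman(2005)]{KS05}
Katta, A.-K., and Sethuraman, J. (2005). Pricing strategies and service differentiation in queues: A profit maximization perspective. Working paper, Columbia University.

\bibitem[Landsberger and Meilijson(1994)]{LM94}
Landsberger, M., and Meilijson, I. (1994). Monopoly insurance under adverse selection when agents differ in risk aversion. \emph{Journal of Economic Theory} 63, 392--407.

\bibitem[Luenberger(1969)]{Luenberger69}
Luenberger, D.~G. (1969). \emph{Optimization by Vector Space Methods}. Wiley.

\bibitem[Maskin and Riley(1984)]{MR84}
Maskin, E., and Riley, J. (1984). Optimal auctions with risk averse buyers. \emph{Econometrica} 52, 1473--1518.

\bibitem[Matthews(1983)]{Matthews83}
Matthews, S.~A. (1983). Selling to risk averse buyers with unobservable tastes. \emph{Journal of Economic Theory} 30, 370--400.

\bibitem[Mendelson and Whang(1990)]{MW90}
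Mendelson, H., and Whang, S. (1990). Optimal incentive-compatible priority pricing for the M/M/1 queue. \emph{Operations Research} 38, 870--883.

\bibitem[Mirrlees(1999)]{Mirrlees99}
Mirrlees, J.~A. (1999). The theory of moral hazard and unobservable behaviour: Part I. \emph{Review of Economic Studies} 66, 3--21.

\bibitem[Myerson(1981)]{Myerson81}
Myerson, R.~B. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6, 58--73.

\bibitem[Naor(1969)]{Naor69}
Naor, P. (1969). The regulation of queue size by levying tolls. \emph{Econometrica} 37, 15--24.

\bibitem[Prescott and Townsend(1984)]{PT84}
Prescott, E.~C., and Townsend, R.~M. (1984). Pareto optima and competitive equilibria with adverse selection and moral hazard. \emph{Econometrica} 52, 21--45.

\end{thebibliography}
\end{document}
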